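# How Thin Are the Slivers That Weights Cannot Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be an $(\varepsilon,\delta)$-sample of an $m$-dimensional manifold $M$, and let $\kappa=\varepsilon/\delta$. Sliver exudation assigns small weights to $S$ so that the restricted weighted Delaunay triangulation has no $\sigma$-sliver. We determine how large $\sigma$ can be. For large $m$ and $\kappa$, the best threshold is $\kappa^{-\Theta(m)}$ if simplices of all dimensions are counted, and $(m\kappa)^{-\Theta(1)}$ if only $m$-simplices are. The earlier guarantee was $\kappa^{-O(m^2)}$ in both cases. We also show that $\varepsilon\le(m\kappa)^{-O(m)}$ suffices for a homeomorphic triangulation, while some samples with $\varepsilon\le\kappa^{-\Omega(m)}$ give the wrong topology under all admissible weights.

## 1 Introduction.

A dense, well-separated sample can have Delaunay simplices of almost zero volume. These slivers hide the tangent spaces and even the dimension of the sampled manifold. When the points are data and cannot be moved, the usual remedy is to give them weights.

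In mesh generation, this technique is the sliver exudation of Cheng, Dey, Edelsbrunner, Facello and Teng [11]. Boissonnat, Dyer and Ghosh [4] perturb the points instead and obtain thickness $2^{-O(m^3)}$ in $\mathbb R^m$. Polynomial quality is possible when the vertices may be chosen freely [13].

In manifold reconstruction, the unweighted restricted Delaunay triangulation can fail at any density [7, 19]. Cheng, Dey and Ramos [12] showed that weights repair it, and later algorithms build on their method [6, 7]. Their threshold is $\sigma=\kappa^{-O(d^2)}$, where $d$ is the ambient dimension. Cheng and Chiu [10] base their dimension test on this threshold and improve it to $\kappa^{-O(m^2)}$ in an appendix.

We ask whether this decay comes from the analysis or from the samples themselves. We know of no earlier result limiting what the best choice of weights can achieve in high dimensions. Theorems 5.1 and 6.1 give the following answer.

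| | As stated in [10] | Always achievable | Not always achievable |
|---|---|---|---|
| $\sigma$, all simplices | $\kappa^{-O(m^2)}$ | $\kappa^{-O(m)}$ | $\kappa^{-\Omega(m)}$ |
| $\sigma$, $m$-simplices | $\kappa^{-O(m^2)}$ | $(m\kappa)^{-O(1)}$ | $(m\kappa)^{-\Omega(1)}$ |
| Homeomorphism at density $\varepsilon$ | $2^{-O(m^4)}$ for $\kappa=O(1)$ | $(m\kappa)^{-O(m)}$ | $\kappa^{-\Omega(m)}$ |

The first two rows are tight up to the constants in the exponents. The third is tight when $\kappa\ge m^{\Omega(1)}$. For bounded $\kappa$, it leaves a factor $\log m$ in the exponent. Our constants are very large and have not been optimized.

In comparison with earlier analyses, which pay for every candidate simplex separately, we charge the candidates to disjoint events. This uses exponentially distributed weights, an idea from graph decomposition [17]. The local lemma was applied to Delaunay perturbation in [5]. Our examples start from a prism over a neighborly polytope, and the second row also needs a Fourier argument from the theory of projections [16, 20].

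## 2 Notation.

Let $M\subset\mathbb R^d$ be a compact smooth $m$-manifold without boundary, with reach $\gamma(M)$. A finite set $S\subset M$ is an *$(\varepsilon,\delta)$-sample* if it is $\varepsilon\gamma(M)$-dense in $M$ and $\delta\gamma(M)$-separated. Its points are called *sites*. We assume that $\kappa=\varepsilon/\delta\ge2$. Balls $B(x,r)$ are closed.

Given weights $w_p\ge0$, put $\pi_p(x)=\|x-p\|^2-w_p$. The weights have *property $[\omega]$* if each $\sqrt{w_p}$ is at most $\omega$ times the distance from $p$ to its closest other site. A site is *nearest* at $x$ if it minimizes $\pi_p(x)$.

For $\tau\subseteq S$, let $V_\tau$ be the set of points of $\mathbb R^d$ at which all sites of $\tau$ are nearest. The restricted weighted Delaunay triangulation is the abstract complex
$$\mathrm{Del}(S)=\{\tau: V_\tau\cap M\ne\emptyset\}.$$

Hidden constants may depend on $\omega$ in Sections 4 and 5. They are absolute in Section 6.

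## 3 Slivers.

For a $j$-simplex $\tau$ with longest edge length $L$, put
$$\Delta(\tau)=j!\,\mathrm{vol}(\tau),\qquad \nu(\tau)=\Delta(\tau)/L^j .$$
Both vanish when the vertices are affinely dependent. As in [10], a simplex of dimension $j\ge2$ is a *$\sigma$-sliver* if $\nu(\tau)\le\sigma^j$. Every altitude is at most $L$, so
$$\nu(\tau)\le\nu(\tau')\quad\text{for every face }\tau'\text{ of }\tau. \tag{3.1}$$

The following result is our point of comparison. Our proofs do not use it.

**THEOREM 3.1.** ([12], as stated and sharpened in [10]) *If $\kappa=O(1)$ and $\varepsilon<2^{-O(m^4)}$, then some weights with property $[\omega]$, $\omega<1/2$, make $\mathrm{Del}(S)$ homeomorphic to $M$ and free of $\kappa^{-O(m^2)}$-slivers.*

## 4 Basic algorithm.

Fix $\omega\in(0,1/2)$ and scale so that $\varepsilon\gamma(M)=1$. Define
$$N=(41\kappa)^m,\qquad W=\omega^2/\kappa^2,\qquad \lambda=\frac{\ln(8N)}{W},\qquad \rho=\frac1{\lambda(m+1)}.$$
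For $1\le j\le m+1$, define
$$B_j=(8\lambda)^j\min\{N^j,\ e^{28}(5/\rho)^m\},\qquad \eta_j=\frac1{8N(m+1)B_j}.$$
Since $\lambda=O(m\kappa^2\log\kappa)$, we have
$$\eta_j\ge\kappa^{-O(mj)}\quad\text{and}\quad \eta_j\ge(m\kappa)^{-O(m)}. \tag{4.1}$$

Let $Q_p=S\cap B(p,5)$. Let $K_p$ consist of the simplices $\tau\ni p$ whose Voronoi faces, computed among the sites of $Q_p$, meet $B(p,2)$. Call $p$ *bad* if $w_p>W$, or if $K_p$ has a $j$-simplex with $\Delta\le\eta_j$ for some $1\le j\le m+1$.

EXUDE($S$)

1. Draw the weights independently from the exponential distribution with rate $\lambda$.
2. While some site $p$ is bad, redraw the weights in $Q_p$.

The procedure needs $m$, $\kappa$ and the scale, but no other knowledge of $M$.

## 5 Analysis.

Throughout this section, $\varepsilon\le(m\kappa)^{-Cm}$ for a sufficiently large constant $C$.

**5.1 Technical results.** Put a site $p$ at the origin and write $x=(y,z)$, with $y$ tangent and $z$ normal to $M$ at $p$. The first lemma is a standard consequence of the reach being $1/\varepsilon$ [8, 15].

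**LEMMA 5.1.** *There is a smooth map $f$ on $\{\|y\|\le10\}$ whose graph lies in $M$ and contains $M\cap B(p,10)$. It satisfies $\|f\|=O(\varepsilon)$ and $\|Df\|=O(\varepsilon)$.*

The sites in $B(p,10)$ therefore have $1/(2\kappa)$-separated projections onto the tangent space. So there are at most $N$ of them.

**LEMMA 5.2.** ([18]) *Suppose that $n$ events are determined by independent variables. Suppose that each has probability at most $1/(4N)$ and shares variables with fewer than $N$ others. Repeatedly redrawing the variables of an occurring event avoids all the events after at most $n$ rounds in expectation.*

**5.2 Bad simplex.** The next lemma is the source of the improvement.

**LEMMA 5.3.** *After step 1, for $1\le j\le m+1$ and $\eta>0$, the probability that $K_p$ has a $j$-simplex with $\Delta\le\eta$ is at most $\eta B_j$.*

*Proof.* If $x\in V_\tau$ and $p\in\tau$, then $w_q-w_p=\|q\|^2-2\langle q,x\rangle$ for $q\in\tau\setminus p$. As $x$ ranges over $B(0,2)$, these vectors fill an ellipsoid in $\mathbb R^j$ of volume at most $8^j\Delta(\tau)$. Given $w_p$, the other $j$ weights have joint density at most $\lambda^j$. Summing over $\tau$ gives the bound $\eta(8\lambda N)^j$.

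For the other bound, cover the tangent ball of radius 2 by at most $(5/\rho)^m$ balls of radius $\rho$. Fix one, with center $x_0$, and let $X$ be the part of $B(0,2)$ that projects into it. Put $t=11\rho$. By Lemma 5.1,
$$|2\langle q,x-x_0\rangle|\le10\rho+O(\varepsilon)\le t\qquad(q\in Q_p,\ x\in X).$$

Let $s_q=-\pi_q(x_0)$, with density $g_q$ and distribution function $G_q$. These variables are independent shifted exponentials. Hence $g_q\le\lambda(1-G_q)$, and $g_q(s)\le e^{\lambda a}g_q(s+a)$ for $a\ge0$.

Suppose that $V_\tau$ meets $X$. Then $(s_q-s_p)_{q\in\tau\setminus p}$ lies in a fixed subset of $[-t,t]^j$ of volume at most $8^j\Delta(\tau)$. Also, $s_r\le s_p+t$ for $r\in Q_p\setminus\tau$. Condition on $s_p$ and shift the argument of every density up to $s=s_p+t$. The probability of the event is then at most
$$(8\lambda)^j\Delta(\tau)\,e^{(2j+1)\lambda t}\int g_p(s)\prod_{q\in\tau\setminus p}\bigl(1-G_q(s)\bigr)\prod_{r\in Q_p\setminus\tau}G_r(s)\,ds .$$

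The integral is the probability that $\{q\in Q_p:s_q>s_p\}=\tau\setminus p$. These events are disjoint for different $\tau$, so the integrals sum to at most 1. Finally, $(2j+1)\lambda t\le28$. Summing over the cover completes the proof. $\square$

**5.3 Restricted cells.** We now verify the closed ball property of Edelsbrunner and Shah [14].

**LEMMA 5.4.** *If no site is bad, then $\mathrm{Del}(S)$ is homeomorphic to $M$. Moreover, $\tau\in\mathrm{Del}(S)$ if and only if $V_\tau$ has a point at weighted distance at most 1 from the sites of $\tau$.*

*Proof.* All weights are below $1/4$, so sites outside $Q_p$ are never nearest in $B(p,2)$.

Take $\tau\in K_p$ of dimension $1\le j\le m+1$. Let $A=(A_T,A_N)$ be the matrix with rows $q\in\tau\setminus p$, split into tangent and normal parts. Its singular values are at most $5\sqrt j$ and have product $\Delta(\tau)$. By (4.1), the smallest is at least $(m\kappa)^{-O(m)}$. On the other hand, $\|A_N\|=O(\varepsilon\sqrt m)$. So $A_T+A_NG$ has rank $j$ whenever $\|G\|\le1$. In particular, $K_p$ has no simplex of dimension above $m$.

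Fix a normal vector $z_0$ with $\|z_0\|\le1.2$. Put $f_t=(1-t)f+tz_0$ and $h_q(y,t)=(\pi_q-\pi_p)(y,f_t(y))$. Consider
$$Z=\{(y,t):\|y\|\le1.5,\ 0\le t\le1,\ h_q\ge0\text{ for all }q\in Q_p\setminus p\}.$$
All the points $(y,f_t(y))$ involved lie in $B(p,2)$. If $\|y\|=1.5$, a site $q$ within distance 1 of $(y,f(y))$ has $h_q\le-1+O(\varepsilon)$. So $Z$ avoids $\|y\|=1.5$.

At each point of $Z$, the vanishing functions $h_q$ have independent $y$-gradients, by the rank statement. Near that point, choose a vector field $\partial_t+Y$, with $Y$ in the $y$-directions, that annihilates them. Use a neighborhood in which the other $h_q$ stay positive. Patch these fields with a partition of unity. The resulting flow maps the slice $t=0$ of $Z$ homeomorphically onto the slice $t=1$ and preserves which $h_q$ vanish.

The first slice is a copy of $M\cap V_p$, which contains $p$ and lies in $B(p,1.2)$. The second is a simple convex $m$-polytope. Hence every nonempty $M\cap V_\tau$ is a closed ball of dimension $m-\dim\tau$, bounded by the sets $M\cap V_{\tau'}$ with $\tau'\supsetneq\tau$.

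These balls form a regular cell decomposition of $M$ whose face poset is opposite to that of $\mathrm{Del}(S)$. A regular cell complex is homeomorphic to the order complex of its face poset [3]. This proves the first claim.

If $p\in\tau$, $x\in V_\tau$ and $\pi_p(x)\le1$, take $z_0$ to be the normal part of $x$. The reversed flow carries $x$ into $M\cap V_\tau$. The converse holds because $S$ is 1-dense. $\square$

**5.4 Theoretical guarantees.**

**THEOREM 5.1.** *For every $\omega\in(0,1/2)$ there is a constant $C$ such that every $(\varepsilon,\delta)$-sample with $\varepsilon\le(m\kappa)^{-Cm}$ has weights with property $[\omega]$ for which:*

(i) *no simplex of $\mathrm{Del}(S)$ is a $\kappa^{-Cm}$-sliver;*

(ii) *no $m$-simplex of $\mathrm{Del}(S)$ is an $(m\kappa)^{-C}$-sliver;*

(iii) *$\mathrm{Del}(S)$ is homeomorphic to $M$.*

*EXUDE finds such weights in at most $|S|$ rounds in expectation.*

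*Proof.* By Lemma 5.3, a site is bad with probability at most $e^{-\lambda W}+1/(8N)=1/(4N)$. The events for $p$ and $q$ share variables only if $\|p-q\|\le10$. So Lemma 5.2 applies.

When no site is bad, the weights have property $[\omega]$. Every simplex of $\mathrm{Del}(S)$ then lies in some $K_p$ and has $L\le10$. Now (i) and (ii) follow from (4.1), and (iii) is Lemma 5.4. $\square$

## 6 Lower bounds.

In this section $m$ is sufficiently large, $k=\lfloor(m-3)/5\rfloor$, and the weights have property $[\omega]$ for an arbitrary $\omega<1$.

**6.1 Prisms.** We need many points, any two of which remain Delaunay neighbors under all small weights. Moment curves are used for a related purpose in [2].

**LEMMA 6.1.** *For every integer $q\ge64$, there is a set $U$ of at least $q^{k/6}$ unit vectors in $\mathbb R^{4k}$, at mutual distances at least $2/q$, with the following property. For distinct $u,v\in U$, there is a point $c_{uv}$ of norm at most 2, equidistant from $u$ and $v$, such that*
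$$\|c_{uv}-r\|^2\ge\|c_{uv}-u\|^2+q^{-4}\qquad(r\in U\setminus\{u,v\}).$$

*Proof.* Greedily choose words of length $k$ over the $q$ equally spaced angles so that any two agree in fewer than $k/3$ places. Each choice excludes at most $2^kq^{2k/3}$ words, so we obtain at least $q^{k/6}$. Map a word $(\phi_i)$ to
$$(2k)^{-1/2}(\cos\phi_i,\sin\phi_i,\cos2\phi_i,\sin2\phi_i)_{i\le k}.$$
Each place where two words differ contributes at least $8/(kq^2)$ to the squared distance. This gives the separation.

If $u,v$ come from the words $(\alpha_i),(\beta_i)$, consider
$$\frac1k\sum_i\bigl(1-\cos(\phi_i-\alpha_i)\bigr)\bigl(1-\cos(\phi_i-\beta_i)\bigr).$$
This is an affine function of the image point. It vanishes at $u$ and $v$ and is at least $\frac13(8/q^2)^2$ on the rest of $U$. Each summand takes values in $[0,4]$, so by Parseval's identity its nonconstant coefficients have squared sum at most 8. Thus the gradient $g$ has norm at most 4. Take $c_{uv}=-g/2$. $\square$

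Put $\ell=q^{-4}/1000$. We use coordinates $(z,y,s,t,\xi)$, where $z\in\mathbb R^k$, $y\in\mathbb R^{4k}$, and $s,t,\xi$ are real. Coordinates not displayed are zero. Given vectors $z_u$ of norm at most $\ell^2$, the *prism* consists of the sites
$$u^-=(0,u,0,0,0),\qquad u^+=(z_u,u,\ell,0,0)\qquad(u\in U).$$
Their weights are at most $\ell^2+\|z_u\|^2$. Hence
$$\pi_{u^+}-\pi_{u^-}=D_u-2\langle z,z_u\rangle-2\ell s, \tag{6.1}$$
where $D_u=\ell^2+\|z_u\|^2+w_{u^-}-w_{u^+}\in[0,3\ell^2]$. The four sites $u^\pm,v^\pm$ can tie only where
$$2\langle z,z_u-z_v\rangle=D_u-D_v. \tag{6.2}$$

**LEMMA 6.2.** *Let $\|z\|\le1$. The following hold for all values of the coordinates other than $z,y,s$.*

(i) *If $\|y-c_{uv}\|\le20\ell$ and $|s|\le20\ell$, then $\pi_{r^\pm}>\pi_{u^-}$ for all $r\ne u,v$.*

(ii) *If $z$ satisfies (6.2), then $u^\pm,v^\pm$ tie for some $y,s$ with $\|y-c_{uv}\|\le\ell$ and $|s|\le3\ell$.*

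*Proof.* For (i), we have $\pi_{r^-}-\pi_{u^-}\ge1000\ell-80\ell-2\ell^2$, and (6.1) gives $\pi_{r^+}\ge\pi_{r^-}-42\ell^2$.

For (ii), choose $s$ to make (6.1) vanish. By (6.2), it vanishes for $v$ too. Then equalize $u^-$ and $v^-$ by moving $y$ from $c_{uv}$ along $u-v$. The distance moved is at most $\ell^2/\|u-v\|\le\ell$. $\square$

Each example has an $\ell$-separated *core* of sites in $B(0,2)$, which we complete to a sample as follows. Take a smooth convex hypersurface of $\mathbb R^{m+1}$ with a flat part, and scale it up to a manifold $M$ that agrees with $\mathbb R^m$ in $B(0,200)$. Add to the core a maximal 1-separated subset of $\{x\in M:\|x\|\ge100\}$.

That set is connected, so each added site has another within distance 2 and has weight at most 4. Consequently, only core sites are nearest in $B(0,40)$, and no core site is nearest at a point of $M$ with norm at least 100. The result is an $(\varepsilon,\varepsilon/\kappa)$-sample with $\varepsilon=102/\gamma(M)$, for any $\kappa\ge102/\ell$. Scaling up $M$ makes $\varepsilon$ arbitrarily small.

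**6.2 Thin tetrahedra.** For large $\kappa$, let $q=\lfloor(\kappa/10^6)^{1/4}\rfloor$, $n=|U|$ and $h=n^{-1/4}$. Since $m$ is large, $h\le\ell^2$. Choose the $z_u$ from a square grid in a two-dimensional disc of radius $h$, at mutual distances at least $h/\sqrt n$.

For any weights, the pigeonhole principle gives $u\ne v$ with $|D_u-D_v|\le1/n$. Then (6.2) has a solution $z^*$ parallel to $z_u-z_v$ with $\|z^*\|\le h$. Let $\tau=\{u^\pm,v^\pm\}$.

**LEMMA 6.3.** *If the core is this prism, then $\tau\in\mathrm{Del}(S)$ and $\nu(\tau)\le\kappa^{-\Omega(m)}$.*

*Proof.* Membership follows from Lemma 6.2. Since $(u^+-u^-)-(v^+-v^-)$ has norm at most $2h$, we have $\Delta(\tau)\le2hL^2$. Also $L\ge2/q$, so $\nu(\tau)\le qh\le q^{1-k/24}$. $\square$

If the displacements $z_u$ are normal to the manifold, the same tetrahedron destroys the topology.

**LEMMA 6.4.** *There are an $m$-manifold $M\subset\mathbb R^{m+2}$ and an $(\varepsilon,\varepsilon/\kappa)$-sample with $\varepsilon\le\kappa^{-\Omega(m)}$ such that no admissible weights make $\mathrm{Del}(S)$ homeomorphic to $M$.*

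*Proof.* Write points as $(x,z)$, where now $z\in\mathbb R^2$ and $x=(y,s,t,\xi,\dots)\in\mathbb R^m$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Let $e_{uv}$ be a unit vector along $z_u-z_v$. Define
$$\Psi(x)=\sum_u z_u\,\chi\!\left(\frac{4\|x-(u,\ell)\|}{\ell}\right)+\sum_{\{u,v\}}e_{uv}\,\frac{h\xi}{\ell}\,\chi\!\left(\frac{\|x-(c_{uv},0)\|}{5\ell}\right).$$
By Lemma 6.1, the points $c_{uv}$ are at least $250\ell$ apart and at least $1/q$ from $U$. So the terms have disjoint supports. Thus $\|\Psi\|\le10h$, $\|D\Psi\|\le1$ and $\|D^2\Psi\|=O(h/\ell^2)$. The graph of $\Psi$ contains the prism.

Take the hypersurface of Section 6.1 with reach at least $1/h$. Let $M$ be its image under $(x,z)\mapsto(x,z+\Psi(x))$, and complete the prism to a sample as before. Federer's formula [15, Theorem 4.18] states that
$$\gamma(M)=\inf_{a\ne b\in M}\frac{\|a-b\|^2}{2\,\mathrm{dist}(b-a,T_aM)}.$$
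Together with Taylor's theorem, it gives $\gamma(M)=\Omega(\ell^2/h)$. Hence $\varepsilon\le\kappa^{-\Omega(m)}$.

If $x$ lies in the support of $\Psi$ and $\|z\|\le10h$, then at most four sites are nearest at $(x,z)$. For the second sum this is Lemma 6.2(i). For the term of $r$ in the first sum, only $r^\pm$ can be nearest.

Suppose that $D_u\ne D_v$. Apply Lemma 6.2(ii) to $z^*$ and set $\xi=\ell\langle z^*,e_{uv}\rangle/h$. This gives a point of $M\cap V_\tau$. By (6.2), every point of $M\cap V_\tau$ has $z\ne0$, so it lies over the support of $\Psi$. Therefore $\tau$ is a maximal simplex of dimension $3<m$.

Suppose that $D_u=D_v$. Then $V_\tau\cap\{z=0\}$ is a nonempty polyhedron in the $(m-2)$-flat where the four sites tie. It is bounded because it meets $B(0,40)$ and avoids the sphere of radius 100. At any of its vertices, at least $m+2$ sites are nearest. Such a vertex is not over the support of $\Psi$, so it belongs to $M$. Therefore $\mathrm{Del}(S)$ has dimension above $m$.

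In both cases, $\mathrm{Del}(S)$ is not an $m$-manifold. $\square$

**6.3 Frames.** For bounded $\kappa$, the prism has only $2^{O(m)}$ pairs, which is too few to force $\nu\le m^{-\Omega(m)}$. We add a Voronoi cell with $m^{\Omega(m)}$ edges and make a hyperplane (6.2) cross one of them at a tiny angle. Put
$$\theta=5^{-48k},\qquad\zeta=k^{-k/15}.$$
For large $k$, $\zeta$ is smaller than any fixed power of $\theta$.

Take a maximal $\frac12$-separated set $\bar a_1,\dots,\bar a_F$ of unit vectors in $\mathbb R^k$, so that $F\le5^k$. We will choose $a_i\in B(\bar a_i,0.001)$. For $b\in[0.498,0.502]^F$, let
$$P(b)=\{z:\langle a_i,z\rangle\le b_i\text{ for all }i\}.$$
Maximality gives $P(b)\subset B(0,0.6)$. The point $p_i=b_ia_i/\|a_i\|^2$ is within $0.004$ of $\bar a_i/2$, so separation gives
$$b_j-\langle a_j,p_i\rangle\ge1/20\qquad(j\ne i). \tag{6.3}$$
Hence facet $i$ contains a $(k-1)$-ball of radius $1/25$ about $p_i$.

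We use homogeneous coordinates $X=(x,x_0)\in\mathbb R^{k+1}$. Put $R_i(X)=|\langle a_i,x\rangle-b_ix_0|$, which is 1.2-Lipschitz. For unit vectors, put $\mathrm{dist}(X,X')=\min\|X\pm X'\|$. A unit vector $X$ is *heavy* if $R_i(X)\le2\theta$ for at least $k^3$ indices $i$.

**LEMMA 6.5.** *The $a_i$ can be chosen so that, for every $b$, some index $i$ has the following property: any two heavy vectors with $R_i=0$ are at distance less than $10^{-5}$.*

*Proof.* Fix a $\theta$-net $\mathcal N$ of the unit sphere of $\mathbb R^{k+1}$, of size at most $(3/\theta)^{k+1}$. For each independent pair $X,X'\in\mathcal N$, fix a unit vector of the form $(n_{XX'},0)$ in its span. Say that $\mathcal H\subseteq\mathcal N$ *pins* $i$ if $|\langle a_i,n_{XX'}\rangle|\le\theta^{1/3}$ for some pair in $\mathcal H$.

Draw the $a_i$ independently and uniformly from their balls. A fixed $\mathcal H$ of size $s\le F$ pins $i$ with probability $O(kF^2\theta^{1/3})\le\theta^{1/4}/F$. So it pins $10ks$ indices with probability at most $\theta^{2.5ks}$. By a union bound, we can fix the $a_i$ so that every $\mathcal H$ of size at most $F$ pins at most $10k|\mathcal H|$ indices.

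Now fix $b$. The coefficients of $(n_{XX'},0)$ in terms of $X,X'$ are at most $2/\mathrm{dist}(X,X')$ in absolute value. So the pair pins $i$ whenever
$$R_i(X)+R_i(X')\le\tfrac12\theta^{1/3}\,\mathrm{dist}(X,X'). \tag{6.4}$$

Consider the net points that have $R_i\le4\theta$ for at least $k^3$ indices. Let $\mathcal H$ be a $\sqrt\theta$-separated set of $s\le F$ of them. Let $d_i$ count its members with $R_i\le4\theta$.

For an integer $r\ge1$, keep each member independently with probability $2^{-r}$. An index with $d_i\ge2^r$ keeps two of its members with probability $\Omega(1)$, and is then pinned by (6.4). Hence there are $O(ks2^{-r})$ such indices. Summing over $r\le\log_2F$ gives
$$k^3s\le\sum_id_i\le F+O(k^2s).$$
So $s\le2F/k^3$. Passing to subsets shows that this also bounds a maximal such set $\mathcal H$. That set leaves some index $i$ unpinned.

Every heavy vector is within $2\sqrt\theta$ of $\mathcal H$. Two heavy vectors with $R_i=0$ at distance at least $10^{-5}$ would therefore give a pair in $\mathcal H$ satisfying (6.4), a contradiction. $\square$

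Call $P(b)$ *good* if each vertex lies on exactly $k$ facets and their normals $a_i$ have determinant at least $\zeta^{1/5}$ in absolute value.

For an edge $e$, let $p_e$ be its midpoint and $n_e$ a unit direction. A nonempty set $E$ of edges is *spread* if, for every $e\in E$ and every unit vector $(\alpha,\beta)\in\mathbb R^2$, at most $\zeta^5|E|$ edges $e'\in E$ satisfy
$$\|\alpha(p_e-p_{e'})+\beta(n_e-n_{e'})\|\le\theta. \tag{6.5}$$

**LEMMA 6.6.** *Every good $P(b)$ has a spread set of edges of length at least $\zeta^{1/4}$.*

*Proof.* We first bound the number of edges. For each vertex, form the simplex spanned by the origin and the $k$ normals at that vertex. These simplices have disjoint interiors, volume at least $\zeta^{1/5}/k!$, and lie in $B(0,2)$. So there are at most $2^{O(k)}k^{k/2}\zeta^{-1/5}$ edges.

The convex hull of $k^{O(1)}$ points in $B(0,2)$ has volume at most $(O(\sqrt{\log k})/k)^k$ [1, 9]. Fix a set $J$ of fewer than $k^3$ indices. If all facets through an edge belong to $J$, then all facets through one of its endpoints belong to some $J\cup\{j\}$. The number of such edges is therefore at most
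$$2^{O(k)}(\log k)^{k/2}\zeta^{-1/5}. \tag{6.6}$$

Next we find many edges whose lines avoid the heavy vectors. Let $\Phi$ be the facet $i$ given by Lemma 6.5. Take a unit vector $X^*=(x,x_0)$ with $R_i(X^*)=0$ and $x_0\ge0$, heavy if possible. Then $x'=x-x_0p_i$ lies in $a_i^\perp$, and $\|x'\|+x_0\ge1/2$.

Choose orthonormal $g_1,g_2\in a_i^\perp$ with $x'=\|x'\|g_2$. Let $B'$ be the ball in $\{a_i,g_1\}^\perp$ with center $-g_2/100$ and radius $1/200$. Consider the objectives
$$g=sg_1+g',\qquad -1\le s\le1,\quad g'\in B',$$
and put $H(g)=\max_{z\in\Phi}\langle g,z\rangle$. Then $\|g\|/25\le H(g)\le1$. Let $E_0$ be the set of edges of $\Phi$ on which one of these objectives is maximized.

For such an edge and objective, the functional $(z,z_0)\mapsto\langle g,z\rangle-H(g)z_0$ has norm below 2. It vanishes on the span of $(p_e,1)$ and $(n_e,0)$. At $X^*$, it is at most
$$-\|x'\|/200-x_0/5000\le-10^{-4}.$$
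So every unit vector in that span has $R_i=0$ and is farther than $10^{-5}$ from $X^*$. By Lemma 6.5, none of them is heavy.

For almost every $g'$, the maximizer follows a path of edges as $s$ goes from $-1$ to $1$. Its $g_1$-coordinate goes from at most $-0.03$ to at least $0.03$.

An objective maximized on $e$ is a combination $\sum\mu_ja_j'$, $\mu_j\ge0$, of the projections onto $a_i^\perp$ of the other $k-2$ normals at $e$. By (6.3), $\sum\mu_j\le20H(g)\le20$. So the set of $g'$ whose path uses $e$ has volume at most $2^{O(k)}/(k-2)!$. Integrating over $B'$ gives
$$\sum_{e\in E_0}\mathrm{length}(e)\ge2^{-O(k)}(k-2)!\,\mathrm{vol}(B')\ge2^{-O(k)}k^{k/2}.$$
By our first count, edges shorter than $\zeta^{1/4}$ contribute less than half of this sum. The remaining edges form a set $E$ with $|E|\ge2^{-O(k)}k^{k/2}$.

Finally, fix $e\in E$ and a unit vector $(\alpha,\beta)$. The vector $(\alpha p_e+\beta n_e,\alpha)$ has norm at least $1/1.9$. Let $X$ be its normalization. If $e'$ satisfies (6.5), then every facet $j$ through $e'$ has $R_j(X)\le2\theta$. Since $X$ is not heavy, (6.6) bounds the number of such $e'$. That bound is below $k^{-k/3}|E|=\zeta^5|E|$. $\square$

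**6.4 Grazing hyperplanes.** The displacements $z_u$ must be fixed before the weights are known. The next lemma provides them.

**LEMMA 6.7.** *Let $\mathcal E$ be a collection of at most $e^{1/\theta}$ spread sets of segments in $B(0,1)$, and let $n=\theta^{-20}$. There are $y_1,\dots,y_n\in\mathbb R^k$ of norm at most $k$ with the following property. For every $E\in\mathcal E$ and all $t_1,\dots,t_n\in[0,2k]$, there are $i\ne j$ and $e\in E$ such that*
$$|\langle y_i-y_j,p_e\rangle-(t_i-t_j)|\le\zeta,\qquad|\langle y_i-y_j,n_e\rangle-\sqrt\zeta|\le\zeta.$$

*Proof.* Draw the $y_i$ independently from the standard Gaussian distribution. With probability $1-o(1)$, all have norm at most $k$.

Fix a smooth probability density $\varphi$ on $\mathbb R^2$, supported in the unit disc and positive on the closed disc of radius $1/2$. For $E\in\mathcal E$ and $v\in\mathbb R^k$, let $\mu_v$ be the distribution of $(\langle v,p_e\rangle,\langle v,n_e\rangle)$ for uniform $e\in E$. Let $f_r^v$ be its convolution with $r^{-2}\varphi(\cdot/r)$. We compare the fine scale $\zeta$ with the coarse scale $a=\theta^4$.

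For $v=y_i-y_j$ and a frequency $\psi\in\mathbb R^2$, the spread property gives
$$\mathbb E|\hat\mu_v(\psi)|^2=\frac1{|E|^2}\sum_{e,e'}\exp\bigl(-\|\psi_1(p_e-p_{e'})+\psi_2(n_e-n_{e'})\|^2\bigr)\le\zeta^5+e^{-\theta^2\|\psi\|^2}.$$
The function $|\hat\varphi(\zeta\psi)-\hat\varphi(a\psi)|$ has integral $O(\zeta^{-2})$ and is at most $a\|\psi\|$. By Fourier inversion,
$$\mathbb E\|f^v_\zeta-f^v_a\|_\infty=O(\zeta^{1/2}+a\theta^{-3})=O(\theta).$$

Let $Z(v)=\min\{\|f^v_\zeta-f^v_a\|_\infty,\ a^{-2}\|\varphi\|_\infty\}$. Then $f^v_\zeta\ge f^v_a-Z(v)$ everywhere. Changing one $y_i$ changes the average of $Z(y_i-y_j)$ over ordered pairs by $O(a^{-2}/n)$. By the bounded differences inequality, this average exceeds its mean by $\theta$ with probability at most
$$\exp(-\Omega(\theta^2a^4n))=\exp(-\Omega(\theta^{-2})).$$
We can therefore fix the $y_i$, all of norm at most $k$, so that the average is $O(\theta)$ for every $E\in\mathcal E$.

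Now take any $E$ and $t_1,\dots,t_n$. For fixed $e$, the $n$ points $(\langle y_i,p_e\rangle-t_i,\langle y_i,n_e\rangle)$ lie in $[-3k,3k]^2$. Cover this square by $O(k^2/a^2)$ cells of side $a/4$. There are far more points than cells, so an $\Omega(a^2/k^2)$ fraction of the pairs $i\ne j$ share a cell. Since $\sqrt\zeta\le a/10$, the average of
$$f_a^{y_i-y_j}(t_i-t_j,\sqrt\zeta)$$
over pairs is $\Omega(k^{-2})$. This exceeds the average of $Z$. Hence $f_\zeta^{y_i-y_j}(t_i-t_j,\sqrt\zeta)>0$ for some pair, which gives the claim. $\square$

**LEMMA 6.8.** *For an absolute constant $\kappa$ and arbitrarily small $\varepsilon$, there is an $(\varepsilon,\varepsilon/\kappa)$-sample such that, under all admissible weights, $\mathrm{Del}(S)$ has a simplex with $\nu\le\zeta^{1/6}$.*

*Proof.* We first reduce the polytopes $P(b)$ to finitely many. For each independent $k$-set $I$ of normals, the intersection point $z_I(b)$ of their hyperplanes is linear in $b$. Classify $b$ by the signs of all $\langle a_j,z_I(b)\rangle-b_j$, and by comparing each coordinate of each $z_I(b)$ with the multiples of $\zeta/k$ in $[-1,1]$.

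These tests define $2^{O(k^2)}$ hyperplanes in $\mathbb R^F$. So there are at most $2^{O(k^2F)}\le e^{1/\theta}$ classes. Polytopes in one class have the same vertex–facet incidences, and corresponding vertices are within $\zeta$ of each other. In each good class, choose a representative and a spread set from Lemma 6.6. Apply Lemma 6.7 to this collection.

Choose an absolute constant $q$ with $q^{k/6}\ge\theta^{-20}$. Keep $\theta^{-20}$ elements of $U$, use them to index the $y_i$, and put $z_u=\ell^2y_u/k$. The core consists of:

- the prism;
- the frame sites $o=(0,0,0,1,0)$ and $o_i=(a_i,0,0,1,0)$;
- a twin of each frame site, displaced by $\ell$ in the coordinate $\xi$.

Frame sites and twins have weights below $\ell^2$. On the hyperplane $\xi=-1$, no twin is nearest. The site $o$ is nearest among the frame sites exactly when $z\in P(b)$, where
$$b_i=(\|a_i\|^2-w_{o_i}+w_o)/2\in[0.498,0.502].$$

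Suppose that $P(b)$ is not good, and let $z$ be an offending vertex. The nearest sites at $(z,0,0,1,-1)$ are $o$ and the $o_i$ whose facets contain $z$. They form a simplex with $\nu\le0.999^{-k}\zeta^{1/5}\le\zeta^{1/6}$.

Suppose that $P(b)$ is good. Put $t_u=kD_u/(2\ell^2)\in[0,2k]$. Then (6.2) becomes
$$G(z):=\langle y_u-y_v,z\rangle-(t_u-t_v)=0.$$
Lemma 6.7 gives $u\ne v$ and an edge of the representative polytope, of length at least $\zeta^{1/4}$. At its endpoints, $G$ has opposite signs and absolute value at least $\zeta^{3/4}/4$. Passing to the corresponding edge $e$ of $P(b)$ changes these values by at most $2k\zeta$. So $G$ vanishes at some $z\in e$, and $|\langle y_u-y_v,n_e\rangle|\le3\sqrt\zeta$.

Choose $y$ and $s$ by Lemma 6.2(ii), and set $\xi=-1$. Since
$$\pi_o-\pi_{u^-}=2\langle y,u\rangle-2t-w_o+w_{u^-},$$
some $t$ with $|t|\le3$ equalizes the frame and the prism. Hence $o$, the $k-1$ sites $o_i$ defining $e$, and $u^\pm,v^\pm$ form a simplex $\tau\in\mathrm{Del}(S)$.

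Elementary row operations turn its edge vectors into these $a_i$, the vector $z_u-z_v$, and three vectors of norm at most 2. The $a_i$ are orthogonal to $n_e$, so $\Delta(\tau)\le2^{O(k)}\sqrt\zeta$. Since $L\ge1$, we get $\nu(\tau)\le\zeta^{1/6}$. $\square$

**6.5 Limits of exudation.** The three constructions together give the counterpart of Theorem 5.1.

**THEOREM 6.1.** *There are absolute constants $c>0$, $m_0$ and $\kappa_0$ with the following property. Let $m\ge m_0$ and $\kappa\ge\kappa_0$. For each statement below, there is an $(\varepsilon,\varepsilon/\kappa)$-sample of a connected $m$-manifold $M$ for which the statement holds under all weights with property $[\omega]$, $\omega<1$.*

(i) *Some tetrahedron of $\mathrm{Del}(S)$ is a $\kappa^{-cm}$-sliver.*

(ii) *Some simplex of $\mathrm{Del}(S)$ has $\nu\le(m\kappa)^{-cm}$. If $\mathrm{Del}(S)$ is homeomorphic to $M$, then some $m$-simplex is an $(m\kappa)^{-c}$-sliver.*

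(iii) *$\mathrm{Del}(S)$ is not homeomorphic to $M$, although $\varepsilon\le\kappa^{-cm}$.*

*In (i) and (ii), $\varepsilon$ can be arbitrarily small.*

*Proof.* Statements (i) and (iii) are Lemmas 6.3 and 6.4.

For (ii), use Lemma 6.3 if $\kappa\ge m$. Otherwise use Lemma 6.8, noting that a sample remains a sample when $\delta$ decreases. In both cases, some simplex has $\nu\le\max(m,\kappa)^{-\Omega(m)}$. In a triangulated $m$-manifold, this simplex is a face of an $m$-simplex, and (3.1) applies. $\square$

## References

[1] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102 (1988).

[2] A. Barvinok, S.J. Lee and I. Novik. Explicit constructions of centrally symmetric $k$-neighborly polytopes and large strictly antipodal sets. *Discr. Comput. Geom.*, 49 (2013).

[3] A. Björner. Posets, regular CW complexes and Bruhat order. *European J. Combin.*, 5 (1984).

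[4] J.-D. Boissonnat, R. Dyer and A. Ghosh. Delaunay stability via perturbations. *Int'l. J. Comput. Geom. Appl.*, 24 (2014).

[5] J.-D. Boissonnat, R. Dyer and A. Ghosh. A probabilistic approach to reducing algebraic complexity of Delaunay triangulations. *Proc. European Sympos. Alg.*, 2015.

[6] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discr. Comput. Geom.*, 51 (2014).

[7] J.-D. Boissonnat, L.J. Guibas and S.Y. Oudot. Manifold reconstruction in arbitrary dimensions using witness complexes. *Discr. Comput. Geom.*, 42 (2009).

[8] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3 (2019).

[9] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94 (1988).

[10] S.-W. Cheng and M.-K. Chiu. Dimension detection via slivers. *Proc. 20th ACM-SIAM Sympos. Discrete Alg.*, 2009, 1001–1010.

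[11] S.-W. Cheng, T.K. Dey, H. Edelsbrunner, M.A. Facello and S.-H. Teng. Sliver exudation. *J. ACM*, 47 (2000), 883–904.

[12] S.-W. Cheng, T.K. Dey and E.A. Ramos. Manifold reconstruction from point samples. *Proc. 16th ACM-SIAM Sympos. Discrete Alg.*, 2005, 1018–1027.

[13] A. Choudhary, S. Kachanovich and M. Wintraecken. Coxeter triangulations have good quality. *Math. Comput. Sci.*, 14 (2020).

[14] H. Edelsbrunner and N.R. Shah. Triangulating topological spaces. *Int'l. J. Comput. Geom. Appl.*, 7 (1997).

[15] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93 (1959).

[16] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15 (1968).

[17] G.L. Miller, R. Peng and S.C. Xu. Parallel graph decompositions using random shifts. *Proc. ACM Sympos. Parallelism Alg. Architectures*, 2013.

[18] R.A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57 (2010).

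[19] S.Y. Oudot. On the topology of the restricted Delaunay triangulation and witness complex in higher dimensions. arXiv:0803.1296, 2008.

[20] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102 (2000).
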